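\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathcal R}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\newcommand{\uu}{\bm u}

\title{Global Solution of Ratio-Type Proximal Problems\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for scale-invariant sparse recovery require the proximal operator of a nonconvex, nonseparable ratio of norms. When the numerator is an $\ell_p$ quasi-norm, this step has been treated by inner iterations with no global guarantee. This work solves it globally. For $0<p<1$, we prove that every proximal point of $\|\x\|_p^p/\|\x\|_2^p$ is an ordinary $\ell_p$ thresholding of the data, followed by a least-squares rescaling. In particular, the $\ell_{1/2}/\ell_2$ proximal operator is a rescaled half thresholding with a data-dependent parameter. The parameter solves a unimodal scalar equation for each support size, and the global minimum is found to accuracy $\epsilon$ in $O(n\log n+n\log^2(1/\epsilon))$ real operations for fixed $p$. By a different argument, we obtain nearly linear bit complexity, polynomial in $\log(1/\epsilon)$, for every ratio $(\|\x\|_p/\|\x\|_q)^\alpha$ with fixed rational exponents $0<p\le1\le q$, $p<q$, $\alpha>0$, and also for $q=\infty$. In contrast, the $\ell_{1/2}/\ell_2$ problem is NP-hard to solve to high accuracy once the quadratic term has unequal diagonal weights.
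\end{abstract}

\section{Introduction}
In compressed sensing, a sparse vector is reconstructed from observations $\bm b\approx\bm{Ax}$, where $\bm A\in\mathbb R^{m\times n}$ has few rows \cite{CRT}. Minimizing the number of nonzero entries is intractable, so one minimizes a surrogate. Ratios of norms are natural surrogates because, like the number of nonzero entries, they are scale-invariant. We consider
\begin{equation}\label{eq:R}
\R(\x)=\Big(\frac{\|\x\|_p}{\|\x\|_q}\Big)^{\alpha},\qquad 0<p\le1\le q\le\infty,\quad p<q,\quad\alpha>0,
\end{equation}
with $\R(\bm0)=1$, and the two problems
\begin{subequations}
\begin{align}
&\min_{\x\in\mathbb R^n}\ \tfrac12\|\bm{Ax}-\bm b\|_2^2+\zeta\R(\x),\label{eq:full}\\
&\min_{\x\in\mathbb R^n}\ F(\x):=\tfrac12\|\x-\z\|_2^2+\tau\R(\x),\label{eq:prox}
\end{align}
\end{subequations}
where $\zeta,\tau>0$. Problem \eqref{eq:prox} defines the proximal operator of $\R$. It is the nonconvex step in the proximal gradient method and in the alternating direction method of multipliers (ADMM) for \eqref{eq:full}.

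For separable penalties this step splits into scalar problems. It is soft thresholding for $\ell_1$, half thresholding for $\ell_{1/2}$ \cite{XCXZ}, and a scalar root computation for general $\ell_p$ \cite{MS,SY}. Ratios couple all the coordinates. For the $\ell_1/\ell_2$ model studied by Rahimi et al.\ \cite{RWDL}, Tao \cite{Tao} described the proximal operator analytically. Wang and Ma \cite{WM} treated $\ell_1/\ell_\infty$. Jia, Prater-Bennette and Shen \cite{JPS} reduced scale-invariant proximal problems to the sphere, and applied the reduction to $\ell_1/\ell_2$ and its square. These solutions use the linearity of the numerator on an orthant.

Other ratios have been handled by local methods. Examples include the smoothing approach of Cherni et al.\ \cite{CCDP}, the algorithms for $q$-ratio models in \cite{ZY}, and the Dinkelbach-type scheme for $\ell_p^p/\ell_q^p$ in \cite{YH2}. Inner ADMM loops are also common \cite{WTNL,MQ}. Yu and Huang \cite{YH1} proposed the $\ell_{1/2}/\ell_2$ model and reported strong recovery performance. Their convergence theory assumes that \eqref{eq:prox} is solved globally, whereas their algorithm uses an inner ADMM. They leave the behavior of that loop, and the design of a better scheme, open. The difficulty is that for $p<1$ the penalty has infinite slope at every zero coordinate, so local information cannot select a support. Indeed, ratio minimization with a general matrix is NP-hard \cite{TZZ}. We know of no earlier polynomial-time method that solves \eqref{eq:prox} globally to high accuracy for $\ell_{1/2}/\ell_2$.

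This work contains the following results.
\begin{enumerate}
\item[(i)] For $q=2$ and $\alpha=p<1$, every solution of \eqref{eq:prox} is a scalar multiple of an $\ell_p$ thresholding of $\z$ (Theorem \ref{thm:rep}). Each support size $k\ge2$ contributes at most one candidate (Theorem \ref{thm:list}).
\item[(ii)] For these penalties, a simple scan finds the global minimum to accuracy $\epsilon(\tau+\|\z\|_2^2)$ in $O(n\log n+n\log^2(1/\epsilon))$ real operations (Theorem \ref{thm:alg}). It replaces the inner loop of \cite{YH1}.
\item[(iii)] For every penalty \eqref{eq:R} with fixed rational exponents, allowing $q=\infty$, problem \eqref{eq:prox} can be solved globally to accuracy $\epsilon$ in time nearly linear in $n$ and polynomial in $\log(1/\epsilon)$ and the bit length of the data (Theorem \ref{thm:all}).
\item[(iv)] For $\ell_{1/2}/\ell_2$, solving \eqref{eq:full} to high accuracy is NP-hard even for positive diagonal $\bm A$ (Theorem \ref{thm:hard}).
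\end{enumerate}

Section \ref{sec:pre} collects the tools. Section \ref{sec:ana} analyzes the $\ell_p/\ell_2$ proximal problem, and Section \ref{sec:alg} turns the analysis into an algorithm. Section \ref{sec:com} treats general ratios and hardness. Section \ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}
Vectors and matrices are written in boldface, $\bm e_j$ is the $j$th unit vector, and $\|\x\|_p^p=\sum_i|x_i|^p$. The minimum of \eqref{eq:prox} is $F^*$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $p,q,\alpha$. We have $\R\ge1$, with equality exactly at vectors with at most one nonzero entry. Thus $\R$ is lower semicontinuous. The case $\z=\bm0$ is trivial and is excluded.

Fix $0<p<1$, and put
\[
a=1-p,\qquad y_0=\frac{2a}{1+a},\qquad \Lambda(t)=\frac{(y_0t)^{2-p}}{2a}.
\]
For $0<\lambda\le\Lambda(t)$, let $s_\lambda(t)$ be the larger positive root $v$ of $v+\lambda pv^{p-1}=t$. By \cite{MS}, for $t\ge0$ the set of minimizers of $\frac12(v-t)^2+\lambda|v|^p$ is $\{s_\lambda(t)\}$, $\{0,s_\lambda(t)\}$ or $\{0\}$, according as $\lambda$ is less than, equal to or greater than $\Lambda(t)$. Moreover,
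\begin{equation}\label{eq:scalar}
y_0t\le s_\lambda(t)<t\qquad(0<\lambda\le\Lambda(t)).
\end{equation}
The \emph{$\ell_p$ thresholding} of $\z$ is the set
\[
\mathcal T_\lambda(\z)=\arg\min_{\bm v}\ \tfrac12\|\bm v-\z\|_2^2+\lambda\|\bm v\|_p^p,
\]
obtained by applying this rule to each $|z_i|$ and restoring signs. For $p=1/2$ one has $\Lambda(t)=(2t/3)^{3/2}$ and the half-thresholding formula \cite{XCXZ}
\[
s_\lambda(t)=\frac{2t}{3}\Big(1+\cos\Big(\frac{2\pi}3-\frac23\arccos\Big(\frac\lambda4\Big(\frac t3\Big)^{-3/2}\Big)\Big)\Big).
\]

We use two further standard facts. By Descartes' rule \cite[Part V]{PS}, a nonzero finite sum $\sum_jc_jt^{r_j}$ with increasing real exponents has no more positive zeros, counted with multiplicity, than its coefficients have sign changes. Next, given rational polynomials in a fixed number of variables, one can list all their realizable sign vectors, with a real algebraic sample point for each, in time polynomial in their number, degree and bit length. The sign of a further polynomial at a sample point is also computable in polynomial time \cite[Chapter 13]{BPR}.

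The following reduction to the sphere is essentially that of \cite{JPS}.

\begin{lemma}\label{lem:sphere}
For every penalty \eqref{eq:R}, problem \eqref{eq:prox} has a solution. Every solution has the form $\x=r\uu$, where $\uu$ minimizes $\tau\R(\uu)-\frac12\langle\uu,\z\rangle^2$ over the Euclidean unit sphere and
\[
\|\z\|_\infty\le r=\langle\uu,\z\rangle\le\|\z\|_2.
\]
If $\z$ is nonnegative and nonincreasing, then so is some solution.
\end{lemma}
\begin{proof}
For $\|\uu\|_2=1$ and $s\ne0$,
\[
F(s\uu)=\tfrac12\|\z\|_2^2+\tfrac12(s-\langle\uu,\z\rangle)^2+\tau\R(\uu)-\tfrac12\langle\uu,\z\rangle^2.
\]
The sum of the last two terms attains its minimum on the sphere. Choose $j$ with $|z_j|=\|\z\|_\infty$. Comparison with $\bm e_j$ gives $|\langle\uu,\z\rangle|\ge\|\z\|_\infty$ at any such minimum. Also $F(z_j\bm e_j)<F(\bm0)$. This proves the first two assertions. The last follows from the rearrangement inequality, since $\R$ is invariant under signed permutations.
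\end{proof}

\section{The analysis of the $\ell_p/\ell_2$ proximal problem}\label{sec:ana}
In this section and the next, $0<p<1$ and $\R(\x)=\|\x\|_p^p/\|\x\|_2^p$.

\subsection{A toy example}
We first show that convergence of the inner ADMM would not be enough. Let $p=1/2$. After normalization, the inner ADMM of \cite{YH1} minimizes
\[
\tau\frac{\|\x\|_{1/2}^{1/2}}{\|\uu\|_2^{1/2}}+\tfrac12\|\x-\z\|_2^2+\langle\bm\vartheta,\x-\uu\rangle+\tfrac\gamma2\|\x-\uu\|_2^2
\]
in $\x$, then in $\uu$, and then adds $\gamma(\x-\uu)$ to $\bm\vartheta$. Given any $\gamma>0$, choose $t\ge1$ with $2\gamma t^{3/2}>1$, and set
\[
\z=(t,1,\dots,1),\qquad\tau=\sqrt t,\qquad\x=\uu=t\bm e_1,\qquad\bm\vartheta=-\frac{\bm e_1}{2\sqrt t}.
\]
The $\x$-step applies half thresholding with $\lambda=1/(1+\gamma)$ to $(t+\lambda/(2\sqrt t),\lambda,\dots,\lambda)$. It returns $t\bm e_1$, because $t>\lambda^{2/3}$ and $\lambda<\frac32\lambda^{2/3}$. The $\uu$-step minimizes $t\|\uu\|_2^{-1/2}+\frac\gamma2\|\uu-d\bm e_1\|_2^2$, where $d=t-1/(2\gamma\sqrt t)>0$. Its minimizer lies on the positive ray through $\bm e_1$. On that ray the function is strictly convex and is stationary at $t\bm e_1$.

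We have therefore found a fixed point. Its objective value exceeds $(n-1)/2$, whereas $F^*\le F(\z)\le\sqrt t\,n^{3/4}$. For each fixed $\gamma$, the inner loop can thus stop at a value that is too large by a factor of order $n^{1/4}$.

\subsection{Representation by thresholding}
The next theorem is a global statement: it identifies the support as well as the nonzero values.

\begin{theorem}\label{thm:rep}
Let $\x$ solve \eqref{eq:prox}. Then there are $\lambda>0$ and a nonzero $\w\in\mathcal T_\lambda(\z)$ such that
\begin{equation}\label{eq:rep}
\x=\frac{\langle\z,\w\rangle}{\|\w\|_2^2}\,\w.
\end{equation}
If $\x$ has one nonzero entry, then $\x=z_j\bm e_j$ with $|z_j|=\|\z\|_\infty$. Otherwise $\lambda$ can be chosen so that
\begin{equation}\label{eq:par}
\mathcal T_\lambda(\z)=\{\w\}\qquad\text{and}\qquad\tau=\lambda\,\frac{\langle\z,\w\rangle}{\|\w\|_2^{2-p}}.
\end{equation}
\end{theorem}
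\begin{proof}
Write $\x=r\uu$ as in Lemma \ref{lem:sphere}. If $\x$ has one nonzero entry, that lemma gives $\x=z_j\bm e_j$ with $|z_j|=\|\z\|_\infty$, and \eqref{eq:rep} holds with $\lambda=\Lambda(|z_j|)$. Assume now that $R:=\R(\uu)>1$, and put $\kappa=\tau R/r^2$.

\emph{(i) A bound on $\kappa$.} H\"older's inequality and $\|\uu\|_2=1$ give $\|\uu\|_1\le R^{1/(2-p)}$. Hence $r\le\|\z\|_\infty R^{1/(2-p)}$. Comparing $\uu$ with the best coordinate vector, we obtain
\[
\tau(R-1)\le\frac{r^2-\|\z\|_\infty^2}{2}\le\frac{r^2}{2}\big(1-R^{-2/(2-p)}\big)<\frac{r^2}{2-p}\Big(1-\frac1R\Big).
\]
The last step is Bernoulli's inequality. Therefore
\begin{equation}\label{eq:kappa}
(2-p)\kappa<1.
\end{equation}

\emph{(ii) Comparison with the separable problem.} Define
\[
s=(1-p\kappa)r>0,\qquad\w=s\uu,\qquad\lambda=\tau s^{1-p}/r.
\]
Then \eqref{eq:rep} and the second identity in \eqref{eq:par} hold. It remains to show that $\w$ is the only minimizer of
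\[
G(\bm v)=\tfrac12\|\bm v\|_2^2-\langle\bm v,\z\rangle+\lambda\|\bm v\|_p^p.
\]
Write a nonzero $\bm v$ as $ts\uu'$ with $t>0$ and $\|\uu'\|_2=1$, and put $r'=\langle\uu',\z\rangle$. Optimality of $\uu$ gives $\tau\R(\uu')\ge\frac12r'^2+(\kappa-\frac12)r^2$. Since $\lambda s^p=\tau s/r$,
\[
G(\bm v)\ge\frac{s^2t^2}{2}-str'+\frac{st^p}{r}\Big(\frac{r'^2}2+\Big(\kappa-\frac12\Big)r^2\Big).
\]
The right side is a quadratic in $r'$, minimized at $r'=rt^{1-p}$. Thus
\begin{equation}\label{eq:h}
G(\bm v)\ge\frac{sr}2h(t),\qquad h(t):=(2\kappa-1)t^p-t^{2-p}+(1-p\kappa)t^2,
\end{equation}
with equality at $\bm v=\w$.

Direct computation gives $h'(1)=0$ and $h(1)=(2-p)\kappa-1$, which is negative by \eqref{eq:kappa}. The coefficients of $h(t)-h(1)$ at the exponents $0$, $2-p$ and $2$ have signs $+,-,+$. So there are exactly two sign changes, whatever the coefficient at the exponent $p$. By Descartes' rule, the double zero $t=1$ is the only positive zero. Since $h(t)-h(1)$ is positive near $0$ and near infinity, it is positive for all $t\ne1$.

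Also $G(\w)<0=G(\bm0)$. Hence $\w$ minimizes $G$, and every minimizer has norm $s$. If one of the scalar problems had two minimizers, then $\mathcal T_\lambda(\z)$ would contain vectors of different norms. Therefore $\mathcal T_\lambda(\z)=\{\w\}$.
\end{proof}

\subsection{One candidate for each support size}
Apply a signed permutation so that $z_1\ge\dots\ge z_n\ge0$. Put $\Lambda_k=\Lambda(z_k)$ and $\Lambda_{n+1}=0$. For $0<\lambda\le\Lambda_k$, define
\[
\w=(s_\lambda(z_1),\dots,s_\lambda(z_k),0,\dots,0),\qquad Z=\langle\z,\w\rangle,\quad M=\|\w\|_2^2,\quad P=\|\w\|_p^p,
\]
and $\x_k(\lambda)=(Z/M)\w$. The relevant scalar functions are
\begin{equation}\label{eq:TF}
T_k=\lambda ZM^{p/2-1},\qquad g_k=\frac{d\log T_k}{d\log\lambda},\qquad F_k=F(\x_k)=\frac{\|\z\|_2^2}2-\frac{Z^2}{2M}+\frac{\tau P}{M^{p/2}}.
\end{equation}
A dot denotes differentiation with respect to $\log\lambda$.

\begin{lemma}[Unimodality]\label{lem:uni}
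On $(0,\Lambda_k]$ the following statements hold.
\begin{enumerate}
\item[(i)] If $z_1>z_k$, then $\dot F_k$ has the sign of $T_k-\tau$. If $z_1=z_k$, then $g_k>1$.
\item[(ii)] Wherever $g_k\le1$, one has $\dot g_k\le g_k-1$. In particular, $g_k$ has at most one zero and is negative after it.
\item[(iii)] If $p\le1/2$, then $1\le g_k\le2/(2-p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\xi_i=\lambda pw_i^{p-2}$, so that $z_i=(1+\xi_i)w_i$. By \eqref{eq:scalar}, $0<\xi_i\le p/(2a)$. Implicit differentiation gives
\begin{equation}\label{eq:e}
e_i:=-\frac{\dot w_i}{w_i}=\frac{\xi_i}{1-a\xi_i}\in\Big(0,\frac{p}{a(2-p)}\Big],\qquad\dot e_i=e_i+(1+2a)e_i^2+a(1+a)e_i^3.
\end{equation}
Introduce the probability weights and averages
\[
\pi_i=\frac{w_i^2}M,\qquad\nu_i=\frac{z_iw_i}Z=\pi_i(1+\xi_i)\frac MZ,\qquad E_\pi=\sum_i\pi_ie_i,\qquad E_\nu=\sum_i\nu_ie_i.
\]
Then $\dot Z=-ZE_\nu$ and $\dot M=-2ME_\pi$, so $g_k=1-E_\nu+(1+a)E_\pi$.

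(i) Let $V$ be the covariance of $\xi_i$ and $e_i$ under $\pi$. Since $e_i$ increases strictly with $\xi_i$, we have $V\ge0$, with equality exactly when $z_1=z_k$. Using $\sum_i\pi_i\xi_i=\lambda pP/M=Z/M-1$, we find
\[
E_\nu-E_\pi=\frac{VM}Z,\qquad\frac{d}{d\log\lambda}\frac{Z^2}{2M}=-ZV,\qquad\frac{d}{d\log\lambda}\frac P{M^{p/2}}=-\frac{ZV}{T_k}.
\]
Thus $\dot F_k=ZV(1-\tau/T_k)$. If $V=0$, then $g_k=1+aE_\pi>1$.

(ii) Set $\sigma_i=\nu_i-(1+a)\pi_i$ and $m_j=\sum_i\sigma_ie_i^j$, so that $m_1=1-g_k$. We have $\dot\nu_i=\nu_i(E_\nu-e_i)$ and $\dot\pi_i=2\pi_i(E_\pi-e_i)$. Together with \eqref{eq:e}, these give
\begin{equation}\label{eq:m}
\dot m_1=m_1+2am_2+a(1+a)m_3+(1+a)\Big(\sum_i\pi_ie_i^2-E_\pi^2\Big)+\big(E_\nu^2-(1+a)E_\pi^2\big).
\end{equation}
Suppose $m_1\ge0$. Then $E_\nu\ge(1+a)E_\pi$, so the last bracket is nonnegative. The preceding bracket is a variance. Since $\sigma_i/\pi_i$ increases with $e_i$, there is $e_*\ge0$ with $\sigma_i(e_i-e_*)\ge0$ for all $i$. Hence $m_2\ge e_*m_1\ge0$ and $m_3\ge e_*m_2\ge0$. Now \eqref{eq:m} yields $\dot m_1\ge m_1$.

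(iii) If $a\ge1/2$, then $1+\xi_i\le1+a$. As $M\le Z$, all $\sigma_i$ are nonpositive, so $g_k\ge1$. Finally, $E_\nu\ge E_\pi$ and \eqref{eq:e} give $g_k\le1+aE_\pi\le2/(2-p)$.
\end{proof}

\begin{theorem}\label{thm:list}
Let $\lambda_k$ be the smallest root of $T_k(\lambda)=\tau$ in $(0,\Lambda_k]$, when a root exists. The solutions of \eqref{eq:prox} are exactly the vectors of least objective value in
\[
\{z_j\bm e_j:z_j=z_1\}\ \cup\ \{\x_k(\lambda_k):k\ge2,\ \Lambda_{k+1}<\lambda_k<\Lambda_k\}.
\]
Suppose that $k\ge2$ is the support size of a solution. For $\lambda<\lambda_k$, with $\ell=\min\{1,\log(\lambda_k/\lambda)\}$,
\begin{equation}\label{eq:margin}
g_k(\lambda)\ge\ell/2,\qquad\log(\tau/T_k(\lambda))\ge\ell^2/4.
\end{equation}
For $\lambda_k\le\lambda\le\Lambda_k$, either $g_k(\lambda)\le0$ or $T_k(\lambda)\ge\tau$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:rep}, a solution with $k\ge2$ nonzero entries equals $\x_k(\lambda^*)$, where $\Lambda_{k+1}<\lambda^*<\Lambda_k$ and $T_k(\lambda^*)=\tau$. If $g_k(\lambda^*)<0$, then $z_1>z_k$ and $T_k>\tau$ immediately to the left of $\lambda^*$. By Lemma \ref{lem:uni}(i), $F_k$ increases strictly there, contradicting optimality. Hence $g_k(\lambda^*)\ge0$.

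Let $\lambda<\lambda^*$. If $g_k(\lambda)<1/2$, then Lemma \ref{lem:uni}(ii) gives $\dot g_k\le-1/2$ from $\lambda$ onward, and so $g_k(\lambda)\ge\frac12\log(\lambda^*/\lambda)$. In every case $g_k(\lambda)\ge\frac12\min\{1,\log(\lambda^*/\lambda)\}$. This shows that $\lambda^*=\lambda_k$, and integration gives \eqref{eq:margin}.

Finally, let $\lambda\ge\lambda_k$ and $g_k(\lambda)>0$. By Lemma \ref{lem:uni}(ii), $g_k>0$ on $[\lambda_k,\lambda]$, so $T_k(\lambda)\ge\tau$.
\end{proof}

For the $\ell_{1/2}/\ell_2$ model, Lemma \ref{lem:uni}(iii) says that each scalar equation has slope between $1$ and $4/3$ in logarithmic coordinates, for all data and all dimensions.

\section{Algorithmic scheme}\label{sec:alg}
\subsection{A scan over the support sizes}
Evaluating the $n$ scalar equations separately would take quadratic time. We avoid this with a power series and prefix sums. Series for the scalar $\ell_p$ proximal map are developed by Shen and Yu \cite{SY}. We include the short derivation that we need.

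Write $s_\lambda(t)=t\,y(\beta)$ with $\beta=\lambda pt^{p-2}$. Then $y=1-\beta y^{-a}$. By Rouch\'e's theorem, this equation has a unique solution in $|y-1|<1/(1+a)$ for every complex $\beta$ with
\[
|\beta|<\beta_c:=\frac{a^a}{(1+a)^{1+a}}=\max_{0<y<1}y^a(1-y),
\]
and this solution is holomorphic in $\beta$. By \eqref{eq:scalar}, we only need $0\le\beta\le\beta_0:=y_0^a(1-y_0)$, and $\beta_0<\beta_c$. Lagrange inversion gives
\[
y(\beta)^r=\sum_{j\ge0}c_{r,j}\beta^j,\qquad c_{r,0}=1,\qquad c_{r,j}=(-1)^j\frac rj\binom{r-1-aj}{j-1}.
\]
With $S_{k,j}=\sum_{i\le k}z_i^{2-(2-p)j}$, it follows that
\begin{equation}\label{eq:series}
Z=\sum_jc_{1,j}(\lambda p)^jS_{k,j},\qquad M=\sum_jc_{2,j}(\lambda p)^jS_{k,j},\qquad P=\sum_jc_{p,j}(\lambda p)^jS_{k,j+1}.
\end{equation}
The series for $y^r$ and its derivative converge geometrically and uniformly on $[0,\beta_0]$, where $y\ge y_0$. Truncation at a suitable $J=O(\log(1/\delta))$ therefore gives $Z,M,P$ with relative error at most $\delta$, and gives $\log T_k$ and $g_k$ with absolute error at most $\delta$. These bounds are uniform in $k$, $\z$ and $\lambda\le\Lambda_k$. A tilde denotes a value computed from the truncated series.

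\medskip\noindent\textbf{Algorithm 1} (proximal operator of $\ell_p/\ell_2$).
\begin{enumerate}
\item Sort the magnitudes of $\z$. Set $\delta=c\epsilon^2$ with $c$ sufficiently small. Tabulate $S_{k,j}$ for $z_k>0$ and $0\le j\le J+1$.
\item For each $k\ge2$ with $z_k>0$, set $\lambda_-=y_0\tau S_{k,0}^{-p/2}$ and $\lambda_+=\min\{\Lambda_k,\lambda_-/y_0^2\}$. Skip $k$ if $\lambda_->\lambda_+$. Otherwise:
\begin{enumerate}
\item While $\log(\lambda_+/\lambda_-)>\sqrt\delta$, put $\lambda=\sqrt{\lambda_-\lambda_+}$. If $\log(\tau/\widetilde T_k(\lambda))>\delta$ and $\widetilde g_k(\lambda)>\delta$, replace $\lambda_-$ by $\lambda$. If not, replace $\lambda_+$ by $\lambda$.
\item Record $\lambda_-$ and $\widetilde F_k(\lambda_-)$.
\end{enumerate}
\item Compare the recorded values with $F(z_1\bm e_1)$. Form only the best candidate, using the truncated series, and restore the original order and signs.
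\end{enumerate}

\begin{theorem}\label{thm:alg}
Fix $0<p<1$. For all $\z$, $\tau>0$ and $0<\epsilon<1/2$, Algorithm 1 returns $\widehat\x$ with
\[
F(\widehat\x)\le F^*+\epsilon(\tau+\|\z\|_2^2).
\]
It uses $O(n\log n+n\log^2(1/\epsilon))$ real arithmetic operations, comparisons, logarithms and exponentials.
\end{theorem}
\begin{proof}
The coefficients cost $O(J^2)$ operations. The table and the final vector cost $O(nJ)$. Each initial interval has logarithmic length at most $2\log(1/y_0)$, so it needs $O(\log(1/\delta))$ evaluations, each of cost $O(J)$. This proves the operation count.

If a solution has one nonzero entry, then $F(z_1\bm e_1)=F^*$. Otherwise let $k\ge2$ be the support size of a solution. By \eqref{eq:scalar},
\[
y_0S_{k,0}^{p/2}\le T_k(\lambda)/\lambda\le S_{k,0}^{p/2}/y_0,
\]
so the initial interval contains $\lambda_k$. If the test in step 2(a) succeeds, then $T_k(\lambda)<\tau$ and $g_k(\lambda)>0$, and Theorem \ref{thm:list} gives $\lambda<\lambda_k$. If it fails at some $\lambda<\lambda_k$, then one of the left sides in \eqref{eq:margin} is at most $2\delta$, so $\log(\lambda_k/\lambda)\le3\sqrt\delta$. At termination, therefore,
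\[
0\le\log(\lambda_k/\lambda_-)\le4\sqrt\delta.
\]
By \eqref{eq:e}, the values of $Z,M,P$ at these two parameters agree up to relative error $O(\sqrt\delta)$. Formula \eqref{eq:TF} gives $F_k(\lambda_-)\le F^*+O(\sqrt\delta)(F^*+\|\z\|_2^2)$.

For any candidate of value $F'$, the truncations used in scoring it and in forming it cause errors $O(\delta)(F'+\|\z\|_2^2)$. Hence $F(\widehat\x)\le F^*+O(\sqrt\delta)(F^*+\|\z\|_2^2)$. Since $F^*\le F(\bm0)=\tau+\frac12\|\z\|_2^2$, the result follows.
\end{proof}

\subsection{ADMM without the inner ADMM loop}
Let $f(\bm y)=\frac12\|\bm{Ay}-\bm b\|_2^2$ and $L_f=\|\bm A^\top\bm A\|$. The outer iteration of \cite{YH1} minimizes
\[
\mathcal L=\zeta\R(\x)+f(\bm y)+\langle\bm\eta,\x-\bm y\rangle+\tfrac\rho2\|\x-\bm y\|_2^2
\]
in $\x$, then in $\bm y$, and sets $\bm\eta^{k+1}=\bm\eta^k+\rho(\x^{k+1}-\bm y^{k+1})$. Its $\x$-step is \eqref{eq:prox} with $\z=\bm y^k-\bm\eta^k/\rho$ and $\tau=\zeta/\rho$. The standard descent argument \cite{LP,YH1} now applies to a scheme whose steps are all computable.

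\begin{corollary}
Let $\rho>\sqrt2L_f$. Solve the $k$th $\x$-step by Algorithm 1 to additive accuracy $\epsilon_k$, where $\sum_k\epsilon_k<\infty$. Then $\x^k-\bm y^k\to\bm0$. Every accumulation point $\x^*$ of $\{\x^k\}$ solves \eqref{eq:prox} globally for $\z=\x^*-\nabla f(\x^*)/\rho$ and $\tau=\zeta/\rho$.
\end{corollary}
\begin{proof}
For $k\ge1$ we have $\bm\eta^k=\nabla f(\bm y^k)$. Hence the value $\mathcal L^k$ at the $k$th iterate is at least $f(\x^k)\ge0$. The three updates give
\[
\mathcal L^{k+1}\le\mathcal L^k+\rho\epsilon_k-\big(\rho/2-L_f^2/\rho\big)\|\bm y^{k+1}-\bm y^k\|_2^2.
\]
Summing shows that the increments of $\bm y^k$, and hence those of $\bm\eta^k$, tend to zero. Thus $\x^k-\bm y^k\to\bm0$. If $\x^{k+1}\to\x^*$ along a subsequence, then $\bm y^k-\bm\eta^k/\rho\to\x^*-\nabla f(\x^*)/\rho$ along it. Pass to the limit in the approximate optimality of $\x^{k+1}$, using the lower semicontinuity of $\R$.
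\end{proof}

\section{Complexity analysis}\label{sec:com}
\subsection{Nearly linear time for the whole family}
The proof of Theorem \ref{thm:rep} uses the fact that the denominator and the fidelity term involve the same norm. For general ratios we instead compress each support size to a problem in a bounded number of variables.

\begin{theorem}\label{thm:all}
Fix a penalty \eqref{eq:R} with $p,\alpha$ rational and $q$ rational or infinite. Suppose that $z_1,\dots,z_n$, $\tau>0$ and $\epsilon>0$ are rational numbers of at most $B$ bits each. A deterministic algorithm computes a rational $\widehat\x$ with $F(\widehat\x)\le F^*+\epsilon$ in $n(B+\log n)^{O(1)}$ bit operations on a random access machine.
\end{theorem}

Choose an integer $N\ge2$ such that $Np$ is an integer, as is $Nq$ when $q$ is finite. For $\mu,\nu\ge0$, put
\[
\Psi(t)=t^N+\mu t^{N(p-1)}-\nu t^{N(q-1)},
\]
omitting the last term when $q=\infty$. Then $\Psi'(t)=Nt^{N-1}\chi(t)$, where
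\[
\chi(t)=1-\mu(1-p)t^{N(p-2)}-\nu(q-1)t^{N(q-2)}
\]
is a concave function of $\log t$. This concavity controls the inverse of $\Psi$ uniformly in $\mu$ and $\nu$.

\begin{lemma}\label{lem:inv}
There are constants $c_0,c_1\in(0,1/2]$, depending only on $p,q,N$, with the following property. Suppose $0<l<t<r$ and $\Psi'(l),\Psi'(r)>0$, and put $d=\min\{t-l,r-t\}$. Then $\Psi$ increases strictly on $[l,r]$, and:
\begin{enumerate}
\item[(i)] Its inverse extends holomorphically, with modulus at most $r$, to the open disc about $\Psi(t)$ of radius $c_1\min\{\Psi(t)-\Psi(l),\Psi(r)-\Psi(t)\}$.
\item[(ii)] Newton's method for $\Psi(v)=\Psi(t)$, started within $c_0d$ of $t$, has error at most $d\,2^{-2^j}$ after $j$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Concavity gives $\chi>0$ on $[l,r]$. For $t\le v\le t+d$, we have $vl\le t^2$, so concavity also gives
\[
\chi(v)\le\chi(t)\frac{\log(v/l)}{\log(t/l)}\le2\chi(t).
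\]
For $t-d\le v\le t$, we have $\log(t/v)\le d/v$ and $\log(r/t)\ge d/(2t)$, so
\[
\chi(v)\le\chi(t)\frac{\log(r/v)}{\log(r/t)}\le\frac{3t}v\chi(t).
\]
Since $d\le t$ and $N\ge2$, these bounds imply
\begin{equation}\label{eq:doub}
0<\Psi'(v)\le2^N\Psi'(t)\qquad(t-d\le v\le t+d).
\end{equation}
The function $v^{N+1}\Psi'(v)$ is a polynomial of bounded degree. Rescale $[t-d,t+d]$ to $[-1,1]$ and use the equivalence of norms on such polynomials. From \eqref{eq:doub} we obtain a constant $C_1\ge1$ with
\[
|\Psi''(v)|\le C_1\Psi'(t)/d\qquad(v\in\mathbb C,\ |v-t|\le d/2).
\]
Take $c_0=1/(2C_1)$. On the disc $|v-t|\le c_0d$ we then have $|\Psi'(v)-\Psi'(t)|\le\Psi'(t)/2$. By Rouch\'e's theorem, every value at distance less than $c_0d\Psi'(t)/2$ from $\Psi(t)$ has exactly one preimage in this disc. One of $l,r$ is at distance $d$ from $t$, so \eqref{eq:doub} gives (i) with $c_1=2^{-N-1}c_0$.

On the same disc, a Newton step satisfies $|v^+-t|\le C_1|v-t|^2/d$. Initially $C_1|v-t|/d\le1/2$, which proves (ii).
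\end{proof}

The proof below uses two classical ideas. Sums are compressed by local moments, as in the fast multipole method \cite{GR}. Roots are approximated in doubly logarithmically many steps, as in Renegar \cite{Ren}. Here the second idea serves to keep algebraic degrees small.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $L=B+\lceil\log_2(2n)\rceil$.

\emph{(i) Normalization.} Take magnitudes, sort, and divide $\z$ by $z_1$, dividing $\tau$ and $\epsilon$ by $z_1^2$. Then replace $z_i$ by $2^{-K}(\lceil2^Kz_i\rceil+n+1-i)$, with $K=O(L)$ sufficiently large. The entries are now distinct positive multiples of $2^{-K}$, and $1\le z_1\le2$. By Lemma \ref{lem:sphere}, the problems before and after this perturbation both have nonincreasing solutions in
\[
\mathcal B=\{\x\in[0,2n]^n:x_1\ge1/n\}.
\]
On $\mathcal B$ their objectives differ by at most $n^{O(1)}2^{-K}\le\epsilon/10$. It suffices to solve the perturbed problem on $\mathcal B$ to accuracy $\epsilon/2$.

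When $q=\infty$, also replace $\|\x\|_\infty$ by $x_1$. This can only increase the objective where $x_1>0$, and it does not change the objective at a nonincreasing solution.

\emph{(ii) Six parameters for each support size.} Take a nonincreasing solution with support $\{1,\dots,k\}$, and write $x_i=t_i^N$. If $k\le3$, it is described by at most three parameters. Let $k\ge4$.

For finite $q$, stationarity on the support gives $\Psi(t_i)=z_i$ for some $\mu,\nu\ge0$. In particular, the $t_i$ decrease strictly. By the mean value theorem, $\chi$ is positive somewhere in $(t_k,t_{k-1})$ and somewhere in $(t_2,t_1)$. By concavity it is positive on $[t_{k-1},t_2]$. For $q=\infty$, the equations hold for $2\le i\le k$ and $\chi$ is nondecreasing, so the same conclusion follows.

Let $\Omega_k$ be the set of $\omega=(\mu,\nu,l,r,t_1,t_k)\in[0,\infty)^6$ satisfying
\[
\begin{gathered}
0<l<r,\qquad\Psi(l)=z_{k-1},\qquad\Psi(r)=z_2,\qquad\Psi'(l)>0,\qquad\Psi'(r)>0,\\
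t_1^N\ge1/n,\qquad t_1^N,\ t_k^N,\ r^N\le2n.
\end{gathered}
\]
Each $\omega\in\Omega_k$ defines a vector $\x(\omega)\in\mathcal B$: set $t_i=\Psi^{-1}(z_i)\in[l,r]$ for $2\le i\le k-1$, and $t_i=0$ for $i>k$. We have shown that these families, together with the case $k\le3$, contain a solution.

\emph{(iii) Compression of the sums.} The objective depends only on
\begin{equation}\label{eq:sums}
\sum_it_i^{Np},\qquad\sum_it_i^{Nq},\qquad\sum_i(t_i^N-z_i)^2,
\end{equation}
with $t_1^N$ in place of the second sum when $q=\infty$. The first two quantities lie between $n^{-O(1)}$ and $n^{O(1)}$. It is therefore enough to approximate these sums within $2^{-CL}$, for a suitable $C$, uniformly on $\Omega_k$. The terms with $i\le2$ or $i\ge k-1$ are explicit in $\omega$.

Partition $[z_{k-1}+2^{-K-2},z_2-2^{-K-2}]$ into $O(L)$ intervals $I$ with endpoints of $O(L)$ bits and
\[
|I|\le\tfrac13c_1\operatorname{dist}(I,\{z_{k-1},z_2\}).
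\]
Dyadic subdivision toward the two ends gives such a partition. Each remaining term of \eqref{eq:sums} is $G(z_i)$, where $G(y)$ is a fixed polynomial in $y$ and $\Psi^{-1}(y)$. By Lemma \ref{lem:inv}(i) and Cauchy's estimate, $|G^{(J)}|/J!\le n^{O(1)}(2|I|)^{-J}$ on $I$. Interpolation at $J$ equally spaced nodes $y_{I,j}\in I$ thus has error at most $n^{O(1)}2^{-J}$. For a suitable $J=O(L)$,
\begin{equation}\label{eq:quad}
\Big|\sum_{i=3}^{k-2}G(z_i)-\sum_{I,j}w_{I,j}G(y_{I,j})\Big|\le2^{-CL-1},\qquad w_{I,j}=\sum_{i:z_i\in I}\ell_{I,j}(z_i),
\end{equation}
where the $\ell_{I,j}$ are the Lagrange basis polynomials.

The $O(L^2)$ nodes and weights do not depend on $\omega$, and $|w_{I,j}|\le nJ^J$. Precompute the exact prefix sums of $z_i^j$ for $0\le j\le J$. These have $O(L^2)$ bits, because the $z_i$ have a common denominator. Binary searches and these tables give all the weights for a given $k$, and the tail $\sum_{i>k}z_i^2$, in time $L^{O(1)}$.

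\emph{(iv) Elimination of the inverse.} We need each $t=\Psi^{-1}(y_{I,j})$ to an accuracy $\delta$ with $\log(1/\delta)=L^{O(1)}$. Fix a rational $\theta\in(0,1)$ with $\theta^{-1}-1\le c_0$. Consider the points
\[
l+\tfrac12(r-l)\theta^h,\qquad r-\tfrac12(r-l)\theta^h,\qquad0\le h\le H,
\]
where $H=L^{O(1)}$ is chosen so that $2n\theta^H\le\delta$. The position of $t$ among these points is determined by comparing their $\Psi$-values with $y_{I,j}$. Over all nodes, these comparisons amount to the signs of $L^{O(1)}$ polynomials in $\omega$.

If $t$ lies in one of the two end gaps, then $l$ or $r$ approximates it within $\delta$. Otherwise an adjacent point lies within $c_0\min\{t-l,r-t\}$ of $t$. By Lemma \ref{lem:inv}(ii), $O(\log L)$ Newton steps from that point reach accuracy $\delta$. A Newton step is a rational map of bounded degree. The resulting rational function of $\omega$ therefore has degree and bit length $L^{O(1)}$.

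Substitute these approximations in \eqref{eq:quad}. On each realizable sign condition, the three sums become rational functions of six variables, with degree and bit length $L^{O(1)}$. They give an approximate objective $\widetilde F(\omega)$ satisfying $|\widetilde F(\omega)-F(\x(\omega))|\le\epsilon/10$ on $\Omega_k$.

\emph{(v) Optimization.} With a bounded number of extra variables for the rational powers, the condition
\[
\omega\in\Omega_k,\qquad\widetilde F(\omega)\le v
\]
becomes, on each sign condition, a polynomial system of size $L^{O(1)}$ in a fixed number of variables. By the result recalled in Section \ref{sec:pre}, we can list the sign conditions, decide these systems and find witnesses in time $L^{O(1)}$. Bisection on $v$ finds a parameter within $\epsilon/10$ of the infimum of $\widetilde F$, unless $\Omega_k$ is empty. The case $k\le3$ is handled in the same way without compression.

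Choose the best result over all $k$. Its true objective is within $3\epsilon/10$ of the minimum. For this parameter only, compute every $t_i$ to $O(L)$ bits by bisection with exact sign tests, rounding so that the vector stays in $\mathcal B$. The objective is Lipschitz in the $t_i$ with constant $2^{O(L)}$, so this loses at most $\epsilon/10$. The total cost is $nL^{O(1)}$.
\end{proof}

\subsection{Hardness for diagonal matrices}
Both algorithms begin by sorting, which uses the permutation symmetry of the quadratic term. Without that symmetry the problem is hard.

\begin{theorem}\label{thm:hard}
Let $\R(\x)=\|\x\|_{1/2}^{1/2}/\|\x\|_2^{1/2}$. Unless $\mathrm P=\mathrm{NP}$, the minimum of \eqref{eq:full} cannot be computed within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, even for rational data with $\bm A$ positive diagonal.
\end{theorem}
\begin{proof}
Given positive integers $c_1,\dots,c_n$, it is NP-complete to decide whether there are signs $\sigma_i=\pm1$ with $\sum_i\sigma_i=\sum_i\sigma_ic_i=0$ \cite[problem SP12]{GJ}. We may assume that $n$ is large. Put
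\[
\delta=\Big(10\sum_ic_i\Big)^{-2},\quad s_i=2(1+\delta c_i)^{1/4},\quad P_0=n^3+\tfrac12\sum_is_i,\quad M_0=n^3+\tfrac12\sum_is_i^4,
\]
and set $\zeta=M_0^{1/4}$, $d_i=s_i^{-3}+P_0/(2M_0)$ and $z_i=3/(2s_id_i)$. Consider
\[
\tfrac12\sum_{i\le n}d_i(x_i-z_i)^2+\zeta\R(\x),
\]
where $\x$ has $n^3$ further coordinates, temporarily fixed at $1$. We may take $x_i=t_i^2$ with $t_i\ge0$. Write
\[
U=n^3+\sum_it_i-P_0,\qquad V=n^3+\sum_it_i^4-M_0,\qquad y=V/M_0.
\]
Since $\zeta\R(\x)=(P_0+U)(1+y)^{-1/4}$, the objective equals $F_0+\sum_iW_i(t_i)+Q$, where
\begin{gather*}
F_0=\tfrac12\sum_id_iz_i^2+n^3+\frac{P_0(M_0-n^3)}{4M_0},\qquad W_i(t)=\frac{t(t-s_i)^2(t+2s_i)}{2s_i^3},\\
Q=P_0\big((1+y)^{-1/4}-1+y/4\big)+U\big((1+y)^{-1/4}-1\big).
\end{gather*}
At $t_i=s_i(1+\sigma_i)/2$, all $W_i$ vanish, and $V$ and $U$ take values satisfying
\[
V_\sigma=8\sum_i\sigma_i+8\delta\sum_i\sigma_ic_i,\qquad\Big|U_\sigma-\sum_i\sigma_i-\frac\delta4\sum_i\sigma_ic_i\Big|\le\frac\delta{100}.
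\]
If the required signs exist, they give $y=0$ and $Q=0$, so the minimum is at most $F_0$.

Suppose they do not exist. Considering separately the cases $\sum_i\sigma_i=0$ and $\sum_i\sigma_i\ne0$, we obtain
\begin{equation}\label{eq:gap}
|V_\sigma|\ge8\delta,\qquad|U_\sigma|\le|V_\sigma|/4\qquad\text{for every }\sigma.
\end{equation}
Take any point with $\sum_iW_i+Q\le1$. The first term of $Q$ is nonnegative and $y\ge-1/2$, so $Q\ge-|U|$. Since $W_i(t)-t\ge ct^4-C$, it follows that $\sum_it_i^4\le Cn$. Then $|U|,|V|\le Cn$ and $|y|\le C/n^2$, so $Q\ge-1$. Hence each $W_i\le2$ and each $t_i\le C$.

Round each $t_i$ to the nearer of $0$ and $s_i$. Let $\sigma$ be the resulting signs and $\eta$ the sum of the rounding distances. Then
\[
\sum_iW_i\ge c\eta^2/n,\qquad|U-U_\sigma|+|V-V_\sigma|\le C\eta.
\]
Now use $(1+y)^{-1/4}=1-y/4+5y^2/32+O(y^3)$, $P_0/M_0=1+O(n^{-2})$ and \eqref{eq:gap}. For large $n$ they give
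\[
M_0Q\ge\frac{V^2}8-\frac{|UV|}3\ge\frac{V^2}{24}-C\eta|V|\ge\frac{V_\sigma^2}{96}-C\eta^2.
\]
As $M_0\ge n^3$, the term $\sum_iW_i$ absorbs $C\eta^2/M_0$. The minimum is therefore at least $F_0+\Gamma$, where $\Gamma=\delta^2/(2M_0)$.

Finally, release the $n^3$ fixed coordinates and add a term $\frac D2(x_i-1)^2$ for each. The minimum does not increase, so it is at most $n^{O(1)}$. At a minimizer these coordinates are within $n^{O(1)}D^{-1/2}$ of $1$, and the others are bounded by $n^{O(1)}$. For large $D$, resetting them to $1$ costs at most $n^{O(1)}D^{-1/2}$. A choice $D=n^{O(1)}\Gamma^{-2}$ thus changes the minimum by less than $\Gamma/10$. By the same bounds, rounding $\sqrt{d_i}$, $\sqrt D$, $z_i$ and $\zeta$ to polynomially many bits changes it by less than $\Gamma/10$. The result is a rational diagonal instance of \eqref{eq:full}, whose minimum to accuracy $\Gamma/10$ decides the partition problem.
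\end{proof}

\section{Conclusions}\label{sec:con}
The proximal operator of $\ell_p/\ell_2$ differs from that of $\ell_p$ only by the choice of the threshold and by one scalar factor. This description removes the inner ADMM loop from the $\ell_{1/2}/\ell_2$ method and gives global accuracy at nearly linear cost. Nearly linear complexity holds for all ratios \eqref{eq:R} with fixed rational exponents, while unequal diagonal weights make the $\ell_{1/2}/\ell_2$ problem NP-hard at high accuracy.

The positive results concern the proximal problem. They do not imply that the outer ADMM finds a global minimizer of \eqref{eq:full}. Algorithm 1 is elementary, whereas Theorem \ref{thm:all} relies on real algebraic geometry and is a complexity result rather than a practical method. No numerical experiments are reported here. A comparably simple algorithm for general $q$ remains to be found.

\end{document}
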